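# On the Sample Complexity of Slicing Optimality for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sliced mutual information ($\mathcal{SI}^*$) averages the information in one-dimensional projections under the best slicing policy that meets an angular diversity constraint. It was introduced with an error bound whose sampling term does not depend on the dimension. We show that no estimator satisfies such a bound, and we find the minimax rates on two classes of pairs in $\mathbb R^d\times\mathbb R^d$ with standard Gaussian marginals. Say that the constraint has level $k$ if it demands the diversity of $k$ orthogonal directions. For Gaussian-smoothed pairs, the minimax error from $n$ samples has order $\min\{1,\sqrt{d/n}\}$ at every level $k\le d$, although each single slice is estimable at rate $n^{-1/2}$. For jointly Gaussian pairs with canonical correlations at most $1/2$, and $k\le\gamma d$ with $\gamma<1$ fixed, it has order

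$$\min\Big\{1,\ \frac{\log(ed/k)}{\log(ed)}\,\log\big(1+\sqrt{d/n}\big)\Big\}.$$

In this second setting, a sublinear number of samples gives consistency exactly when $k=d^{1-o(1)}$.

## 1 Introduction

Sliced mutual information (Goldfeld and Greenewald, 2021) averages scalar mutual information (MI) over uniformly random pairs of directions, so it can be estimated as accurately as a single slice. Most random directions carry little information, however. Fayad and Ibrahim (2023) therefore optimize the distribution of directions, subject to a lower bound on the mean angle between them. Their Theorem 4 asserts that the resulting measure, $\mathcal{SI}^*$, keeps the statistical advantage of uniform slicing. If scalar MI is estimable with error $\delta(n)$, it bounds the error for $\mathcal{SI}^*$ by $\delta(n)+U/(2\sqrt m)$, where $m$ is the number of sampled slices and $U$ does not depend on $m$.

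One expects a maximum over directions to be expensive to estimate, since one informative direction can be hidden among $d$. That argument does not settle the matter for $\mathcal{SI}^*$. Under a strong diversity constraint, no single direction matters much. The constraint might therefore act as a regularizer and remove the dependence on dimension.

**Our contribution.** We determine how much the constraint helps on two natural classes. A lower bound must hide many informative directions at once. We do this by exchanging directions one at a time, so that only a rank-one calculation is needed. For Gaussian data, we also construct priors with matching moments whose upper tails separate at the quantile selected by the constraint.

- **No gain on smoothed data (Theorem 1).** On Gaussian-smoothed pairs with standard marginals, the minimax error has order $\min\{1,\sqrt{d/n}\}$ for all $k\le d$. This disproves the dimension-free bound, for every estimator and every number of slices.
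- **The exact gain on Gaussian data (Theorem 2).** On the jointly Gaussian members of that class, with $k\le\gamma d$, we give the rate jointly in $n$, $d$ and $k$. For $n\ge d$, diversity reduces the error by the factor $\log(ed/k)/\log(ed)$, up to constants.
- **Matching estimators (Section 4).** Both rates are attained without extra logarithms.

## 2 Background

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter, and $\asymp$ is equality up to constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $W_p$ for the Wasserstein distance and TV for total variation distance. Logarithms are natural unless a base is shown.

**Optimal slicing.** Let $X,Y\in\mathbb R^d$. A policy is a law $\sigma$ for a pair $(\Theta,\Phi)$ of unit vectors. It is *admissible* if

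$$\mathbb E\arccos|\Theta^\top\Theta'|\ge\omega_X,\qquad \mathbb E\arccos|\Phi^\top\Phi'|\ge\omega_Y,$$

where primes denote independent copies. Fayad and Ibrahim (2023) define

$$\mathcal{SI}^*(X;Y)=\sup_{\sigma\text{ admissible}}\int\mathcal I(\theta^\top X;\varphi^\top Y)\,d\sigma(\theta,\varphi).$$

Taking $\omega_X=\omega_Y=0$ gives max-sliced MI (Tsur et al., 2023). Our classes are symmetric in $X$ and $Y$, so we assume $\omega_X\ge\omega_Y$. We define the *diversity level* $k\ge1$ by

$$\omega_X=\frac\pi2\Big(1-\frac1k\Big).$$

The experiments of Fayad and Ibrahim use $k=2$. Every level $k\le d$ is feasible. The conjecture of Fejes Tóth (1959), in its continuous form, says that no larger level is feasible. Bilyk and Matzke (2019) prove this for levels above $1.14d$.

## 3 Minimax Theory of Slicing Optimality

### 3.1 Definition of the risk

**Definition 1** (Distribution classes). *Let $\mathcal S_d$ consist of the laws of*

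$$(X,Y)=(V+Z)/\sqrt2,$$

*where $V\in\mathbb R^{2d}$ is an arbitrary coupling of two $\mathcal N(0,I_d)$ vectors and $Z\sim\mathcal N(0,I_{2d})$ is independent of $V$. Let $\mathcal G_d\subset\mathcal S_d$ consist of the jointly Gaussian laws with standard marginals whose cross-covariance $R=\mathbb EXY^\top$ satisfies $\|R\|\le1/2$.*

These laws have bounded smooth densities and all moments, so they meet the standing assumptions of Fayad and Ibrahim. Every slice $(\theta^\top X,\varphi^\top Y)$ of a law in $\mathcal S_d$ belongs to $\mathcal S_1$.

The minimax risk of a class $\mathcal F$ is

$$\mathcal M_n(\mathcal F)=\inf_{\widehat T}\sup_{P\in\mathcal F}\mathbb E\,|\widehat T-\mathcal{SI}^*(P)|.$$

The infimum runs over all estimators based on $n$ i.i.d. samples, including randomized ones. We use only two facts about admissibility.

**Lemma 1** (What diversity permits).

1. *If $u_1,\dots,u_K$ are orthonormal and $K\ge k$, the uniform law on the pairs $(u_j,u_j)$ is admissible.*
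2. *For an admissible policy and an orthonormal basis $(u_j)$, the weights $w_j=\mathbb E(u_j^\top\Theta)^2$ satisfy $\sum_jw_j=1$ and $\sum_jw_j^2\le2/k$.*

*Proof.* In part 1 the mean angle is $\frac\pi2(1-1/K)$. For part 2,

$$\sum_jw_j^2\le\|\mathbb E\Theta\Theta^\top\|_F^2=\mathbb E(\Theta^\top\Theta')^2\le\mathbb E\arcsin|\Theta^\top\Theta'|\le\frac{\pi}{2k}.\qquad\square$$

**Motivating example.** On $\mathcal G_d$, a slice has information $J(\theta^\top R\varphi)$, where $J(t)=-\frac12\log(1-t^2)$. Let $\rho_j$ be the singular values of $R$ and $u_j$ its left singular vectors. We have $|\theta^\top R\varphi|\le|R^\top\theta|$, and $y\mapsto J(\sqrt y)$ is convex. Hence every admissible policy satisfies

$$\mathbb E\,J(\Theta^\top R\Phi)\le\sum_jw_jJ(\rho_j). \tag{1}$$

If $R$ has rank one, then $\mathcal{SI}^*\le C/\sqrt k$. Hiding one direction in independent noise therefore cannot give a lower bound of constant order when $k$ is large.

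### 3.2 Exact rates

**Theorem 1** (Smoothed data). *For all $n,d\ge1$ and $1\le k\le d$,*

$$\mathcal M_n(\mathcal S_d)\asymp\min\{1,\sqrt{d/n}\}.$$

*Proof.* Given in Appendix A.2. $\square$

**Corollary 1** (Failure of the dimension-free bound). *There is a scalar MI estimator with error $\delta(n)\le Cn^{-1/2}$ on every slice of every law in $\mathcal S_d$. Nevertheless, for $k\le d$ and $n\le d$, every estimator of $\mathcal{SI}^*$ has worst-case error at least $c$ on $\mathcal S_d$.*

*Proof.* Apply Theorem 1 in dimension one and in dimension $d$. $\square$

Take $n=d$ large, and then $m$ large. Corollary 1 then contradicts the bound $\delta(n)+U/(2\sqrt m)$. The gap in the original argument is in its Appendix A.4. There, maximizing directions that depend on the sample are treated as fixed when the scalar guarantee is applied.

**Remark 1.** The proof of Theorem 1 uses only that the policies in Lemma 1(1) with $K=d$ are admissible. The theorem therefore holds for any other diversity constraint that allows them.

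**Theorem 2** (Gaussian data). *Fix $0<\gamma<1$. For all $n\ge1$, $d\ge2$ and $1\le k\le\gamma d$,*

$$\mathcal M_n(\mathcal G_d)\asymp_\gamma\min\Big\{1,\ \frac{\log(ed/k)}{\log(ed)}\,\log\big(1+\sqrt{d/n}\big)\Big\}.$$

*The upper bound holds for all $k\le d$ with an absolute constant.*

*Proof.* Given in Appendices A.3 and A.4. $\square$

**Corollary 2** (Threshold for sublinear sampling). *Let $d\to\infty$ with $k=k_d\le\gamma d$. Some sequence $n=O(d)$ achieves $\mathcal M_n(\mathcal G_d)\to0$ if and only if $k=d^{1-o(1)}$. In that case some sequence $n=o(d)$ does so too.*

*Proof.* If $\log(ed/k)/\log(ed)\to0$, let $d/n$ tend to infinity slowly enough. Otherwise this ratio is bounded below along a subsequence, and so is the rate in Theorem 2 when $n=O(d)$. $\square$

**Remark 2.** Two uniform directions satisfy $\mathbb E|\Theta^\top\Theta'|\ge c/\sqrt d$. Any constraint that admits uniform slicing therefore has $k=O(\sqrt d)$. For such constraints and large $d$, the rate is $\min\{1,\sqrt{d/n}\}$ even on Gaussian data.

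## 4 Rate-Optimal Estimators

Throughout the rest of the paper, put

$$\tau=\sqrt{d/n},\qquad s=\min\{1,\tau\},\qquad \Lambda=\frac{\log(ed)}{\log(e+\tau)},\qquad \ell=3+\lfloor\log_{12}(d/k)\rfloor.$$

Then $\ell\asymp\log(ed/k)$. Considering $\tau\le1$ and $\tau>1$ separately shows that the rate in Theorem 2 has order

$$\varepsilon_*=s\min\{1,\ell/\Lambda\}. \tag{2}$$

**Smoothed data.** For $n\le d$, output zero. Suppose $n>d$. For $z\in\mathbb R^2$ with nonzero coordinates, define the outward quadrant

$$Q_z=\{(u,v):u/z_1\ge1,\ v/z_2\ge1\}.$$

Let $\mathcal A_j$ consist of the sets $\{(x,y):(\theta^\top x,\varphi^\top y)\in Q_z\}$ with $\theta,\varphi$ unit vectors and $j\le|z|_\infty<j+1$. Let $j_0$ be the least integer $j\ge0$ with $e^{-j^2/2}\le\tau^2$, and set

$$D_j(P,P')=\sup_{A\in\mathcal A_j}|P(A)-P'(A)|,\qquad D=\sum_{0\le j<j_0}(1+j)^3D_j.$$

Choose $\widehat P\in\mathcal S_d$ whose $D$-distance to the empirical law $P_n$ is within $\tau$ of the infimum. Output $\mathcal{SI}^*(\widehat P)$. The choice can be made measurably from a countable TV-dense subset of $\mathcal S_d$.

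**Gaussian data.** We write $\mathcal{SI}^*(R)$ for the value at cross-covariance $R$. First form a pilot estimate $R_0$. If $n\le d$, take $R_0=0$. Otherwise take the empirical cross-covariance of the first $\lfloor n/2\rfloor$ samples, with singular values clipped at $1/2$. Put $L=\lfloor\Lambda/10\rfloor$. If $L=0$, output $\mathcal{SI}^*(R_0)$.

Suppose $L\ge1$. For a $d\times d$ matrix $A$ with singular values $\rho_j(A)$, let

$$f_\xi(A)=\frac1{2d}\operatorname{tr}\exp\left(i\xi\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}\right)=\frac1d\sum_j\cos(\xi\rho_j(A)).$$

This is the characteristic function of the uniform law $\nu_A$ on the $2d$ numbers $\pm\rho_j(A)$. Let $F_\xi$ be the degree-$L$ Taylor polynomial of $f_\xi$ at $R_0$. Let $\widetilde F_\xi$ be the symmetric multi-affine function of $L$ matrices that agrees with $F_\xi$ on the diagonal. Average $\widetilde F_\xi$ over all $L$-subsets of the last $N=\lceil n/2\rceil$ matrices $X_iY_i^\top$, and call the result $\widehat F_\xi$. Finally choose

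$$\widehat R\in\operatorname*{arg\,min}_{\|A\|\le1/2,\ \|A-R_0\|\le bs}\ \int_{-\Xi}^{\Xi}|f_\xi(A)-\widehat F_\xi|^2\,\frac{d\xi}{\xi^2},\qquad \Xi=\frac{c_0L}{s}, \tag{3}$$

and output $\mathcal{SI}^*(\widehat R)$. The absolute constants $b\ge1$ and $c_0$ are fixed in Appendix A.4.

## 5 Related Work

Goldfeld and Greenewald (2021) transfer scalar error bounds to uniform slicing, and Goldfeld et al. (2022) quantify the role of dimension there. Tsur et al. (2023) state a parametric rate for max-sliced MI with a constant that depends on the class and the support radius. Semenenko et al. (2025) study population-level defects of sliced measures. We know of no earlier minimax lower bound for $\mathcal{SI}^*$ that involves the dimension or the constraint. The closest lower bounds concern a single hidden direction, for Wasserstein distances (Niles-Weed and Rigollet, 2022), and linear independence testing (Ramdas et al., 2016). Hiding a direction by matching Gaussian moments follows Diakonikolas et al. (2017).

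Theorem 2 is closest to spectrum estimation. Kong and Valiant (2017) estimate covariance spectra in $\ell_1$ from sublinearly many samples. In an additive-noise model, Thépaut and Verzelen (2021) find the rate for the largest singular value and a logarithmic gain for the whole singular value sequence in $\ell_1$. These two problems resemble our endpoints $k=1$ and $k\asymp d$. The intermediate levels require control of the spectrum in a Wasserstein distance whose order grows like $\log(d/k)$, and a different pair of priors.

Moment-matching priors and unbiased polynomial estimates come from Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Expansion around a pilot estimate is in the spirit of Han et al. (2018). Our first estimator is a minimum-distance estimator (Yatracos, 1985), and its analysis uses the regularity of smoothed log-densities, as in Polyanskiy and Wu (2016). Lemma 1(2) is the frame-potential comparison used by Bilyk and Matzke (2019).

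## 6 Concluding Remarks

On Gaussian-smoothed data, optimizing the slices multiplies the sample complexity by $d$, at every diversity level up to that of an orthonormal basis. On the jointly Gaussian subclass, diversity helps by the amount in Theorem 2.

**Limitations.** We treat equal dimensions and standard marginals. The lower bounds pass to any larger class, but the upper bounds need not. The Gaussian lower bound does not cover $k/d\to1$. We make no claim that the estimators are computationally efficient.

## A Proofs

### A.1 Hiding many directions

Let $q_0$ be the standard bivariate Gaussian density with correlation $1/4$. For densities $q,q'$ with $q/q_0,\,q'/q_0\in L^2(q_0)$, define

$$\Gamma_{q,q'}(t)=\mathbb E\Big[\frac q{q_0}(G)\,\frac{q'}{q_0}\big(tG+\sqrt{1-t^2}\,G'\big)\Big],\qquad G,G'\overset{\rm iid}\sim q_0.$$

Given $q_1,\dots,q_d$ and an orthogonal matrix $O$ with columns $u_j$, consider the law of $(X,Y)$ under which the pairs $(u_j^\top X,u_j^\top Y)\sim q_j$ are independent.

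Fix $1\le r\le\lceil d/2\rceil$ and two priors $\pi_0,\pi_1$ on densities whose ratios to $q_0$ are bounded in $L^2(q_0)$. Draw $O$ from Haar measure, draw $q_1,\dots,q_r$ i.i.d. from $\pi_a$, and set $q_j=q_0$ for $j>r$. Let $\mathbb P_a$ be the resulting mixture law of $n$ samples.

**Lemma 2.** *Put $d'=d-r+1\ge d/2$ and $\Delta=\pi_1-\pi_0$. Let $T$ be one coordinate of a uniform unit vector in $\mathbb R^{d'}$. Then*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le r\Big(\mathbb E\iint\Gamma_{q,q'}(T)^n\,d\Delta(q)\,d\Delta(q')\Big)^{1/2}.$$

*Proof.* Change the priors of $q_1,\dots,q_r$ one at a time, as in Lindeberg's method. At step $i$, condition on $(u_j,q_j)$ for $j\le r$, $j\ne i$. The data along these $r-1$ directions have the same law before and after the change, and they are independent of the remaining data.

In the orthogonal complement, $u=u_i$ is uniform on the unit sphere. Take as reference the Gaussian law on that complement with standard marginals and cross-covariance $I/4$. Given $(u,q_i)=(u,q)$, the remaining data have density

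$$\prod_{l=1}^n\frac q{q_0}(u^\top x_l,u^\top y_l)$$

relative to the reference. Two such densities have $L^2$ inner product $\Gamma_{q,q'}(u^\top u')^n$. The bracket in the lemma is thus the squared $L^2$ distance between the two mixtures at this step. It dominates their squared TV distance. Sum over the $r$ steps. $\square$

Writing $(a)_j=a(a+1)\cdots(a+j-1)$, we will use

$$\mathbb ET^{2j}=\frac{(1/2)_j}{(d'/2)_j}\le\frac{j!}{(d'/2)_j}\le j!\,(4/d)^j. \tag{4}$$

### A.2 Proof of Theorem 1

For $p\in\mathcal S_1$, write $\mathcal I(p)=\log(2\pi e)+\int p\log p$ for its MI. Since smoothing gives entropy at least $\log(\pi e)$, we have $0\le\mathcal I(p)\le\log2$. For $p,q\in\mathcal S_1$, Gibbs' inequality gives

$$\mathcal I(q)-\mathcal I(p)\ge\int(q-p)\log p. \tag{5}$$

#### Lower bound

**Step 1: A perturbation.** Let $\mathsf T$ be the linear operator that takes the density of $V\in\mathbb R^2$ to that of $(V+Z)/\sqrt2$. Its adjoint is $\mathsf T^*f(w)=\mathbb Ef((w+Z)/\sqrt2)$. We have $q_0=\mathsf Tv_0$, where $v_0$ is standard Gaussian with correlation $1/2$.

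Let $H(u,v)=\log\cosh(4uv/15)$ and $\partial=\partial_u^4\partial_v^4$. The Taylor series of $\log\cosh$ shows that $\partial H(0,0)\ne0$. All derivatives of $H$ have polynomial growth, and Gaussian convolution is injective on such functions. Hence $\partial\mathsf T^*H=2^{-4}\mathsf T^*\partial H$ is not identically zero. Choose $\chi\in C_c^\infty(\mathbb R^2)$, scaled so that $|\partial\chi|\le v_0$, with

$$a:=\int\chi\,\partial\mathsf T^*H>0.$$

Put $g=\mathsf T\partial\chi$, so that $|g|\le q_0$ and $\int gH=a$. The function $\partial\chi$ has zero marginals, so $q_\epsilon=q_0+\epsilon g\in\mathcal S_1$ for $0\le\epsilon\le1$. Moreover, $g$ integrates to zero against every polynomial of degree at most seven. Indeed, $\mathsf T^*$ does not raise degrees, and $\partial$ kills such polynomials.

**Step 2: Indistinguishability.** Apply Lemma 2 with $r=\lceil d/2\rceil$, $\pi_0=\delta_{q_0}$, $\pi_1=\delta_{q_\epsilon}$ and $\epsilon=c_1s$, where $c_1\le1/4$. The Hermite expansion of $g/q_0$ starts in degree at least eight. Mehler's formula therefore gives

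$$|\Gamma_{q_\epsilon,q_\epsilon}(t)-1|\le\epsilon^2t^8.$$

Also $\Gamma_{q_0,q}=1$ for every $q$, and $n\epsilon^2\le c_1^2d$. The bracket in Lemma 2 is at most

$$\mathbb Ee^{c_1^2dT^8}-1\le c_1^2d\,(\mathbb ET^{16})^{1/2}\big(\mathbb Ee^{2c_1^2dT^2}\big)^{1/2}\le Cc_1^2d^{-3},$$

by (4). Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$ for a small absolute $c_1$.

**Step 3: Separation.** Replace each sample $(X,Y)$ by $(X,SY)$, using an independent uniform sign $S$ for each sample. The new laws belong to $\mathcal S_d$, and TV does not increase. Write $\bar q(u,v)=\frac12(q(u,v)+q(u,-v))$.

Under the null, the slice $(\theta,\varphi)$ is obtained from $\bar q_0$ by passing its second coordinate through the channel $v\mapsto tv+\sqrt{1-t^2}\,Z'$, where $t=\theta^\top\varphi$ and $Z'\sim\mathcal N(0,1)$. Data processing gives $\mathcal{SI}^*\le\mathcal I(\bar q_0)$.

The function $\log\bar q_0$ is even in $v$ and equals $H$ plus a quadratic polynomial. By (5),

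$$\mathcal I(\bar q_\epsilon)-\mathcal I(\bar q_0)\ge\epsilon\int g\log\bar q_0=a\epsilon.$$

Under the alternative, use the uniform policy on $(u_j,u_j)$, $j\le d$. It is admissible by Lemma 1, and it gives $\mathcal{SI}^*\ge\mathcal I(\bar q_0)+a\epsilon/2$ for every $O$. Le Cam's inequality now yields $\mathcal M_n(\mathcal S_d)\ge cs$.

#### Upper bound

We may assume $n>d$, since $\mathcal{SI}^*\le\log2$.

**Step 1: Quadrants control MI.** Write $p\in\mathcal S_1$ as $p(z)=\pi^{-1}\mathbb Ee^{-|z-W|^2}$, where $\mathbb EW=0$ and $\mathbb E|W|^2=1$. Jensen's inequality gives $\pi p(z)\ge e^{-1-|z|^2}$. Applying it again under the posterior of $W$ given $z$,

$$\mathbb E\big[|W-z|^2\mid z\big]\le\log\mathbb E\big[e^{|W-z|^2}\mid z\big]=\log\frac1{\pi p(z)}\le1+|z|^2.$$

Consequently

$$|\partial_1\partial_2\log p(z)|=4|\operatorname{Cov}(W_1,W_2\mid z)|\le2(1+|z|^2).$$

For a smooth function $h$, we have the identity

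$$h(u,v)-h(u,0)-h(0,v)+h(0,0)=\int\operatorname{sgn}(z_1z_2)\,\partial_1\partial_2h(z)\,\mathbf 1_{Q_z}(u,v)\,dz.$$

Take $h=\log p$ and integrate against $q-p$, where $q\in\mathcal S_1$. The terms depending on one variable vanish, because the marginals agree. Using (5) in both directions gives

$$|\mathcal I(p)-\mathcal I(q)|\le2\int(1+|z|^2)\,|p(Q_z)-q(Q_z)|\,dz.$$

Apply this to every slice. For $P,P'\in\mathcal S_d$, we obtain

$$|\mathcal{SI}^*(P)-\mathcal{SI}^*(P')|\le C\sum_{j\ge0}(1+j)^3D_j(P,P')\le CD(P,P')+C\tau. \tag{6}$$

For the last step, every set in $\mathcal A_j$ has probability at most $e^{-j^2/2}$ under both laws. This is at most $\tau e^{-j^2/4}$ when $j\ge j_0$.

**Step 2: Sampling error.** We use the following maximal inequality. If a class of sets has VC dimension at most $v$ and all its members have probability at most $\beta\le1$, then

$$\mathbb E\sup_A|P_n(A)-P(A)|\le C\sqrt{\frac{\beta v\log(e/\beta)}n}+C\frac{v\log(e/\beta)}n.$$

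This is Corollary 5.1 of Chernozhukov et al. (2014) combined with the covering bound of Haussler (1995).

Sets in $\mathcal A_j$ are intersections of two half-spaces, so we may take $v=Cd$. For $j<j_0$, take $\beta=e^{-j^2/2}>d/n$. This gives

$$\mathbb ED_j(P_n,P)\le C\tau(1+j^2)e^{-j^2/4}.$$

Summing, $\mathbb ED(P_n,P)\le C\tau$. Since $D(\widehat P,P)\le2D(P_n,P)+\tau$, inequality (6) completes the proof. $\blacksquare$

### A.3 Proof of Theorem 2: lower bound

The next lemma supplies the priors. One of them has an atom at $\lambda$, while the other has almost nothing to the right of zero.

**Lemma 3.** *For each $0<\eta\le1/2$ there is $c_\eta>0$ with the following property. Let $L\ge1$ and $\ell\ge3$ be integers, let $0<\alpha\le12^{-\ell}$, and put $\lambda=c_\eta\min\{1,\ell/L\}$. There are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree through order $L$, such that*

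$$\pi_1(\{\lambda\})\ge\alpha/2,\qquad \int x_+^2\,d\pi_0\le\eta\alpha\lambda^2.$$

*Proof.* Put $c_\eta=1/(2A+2)$, where $A\ge2e$ will be large. Take nodes $y_i=-i\lambda/\ell$ for $0\le i<\ell$. Let $\beta_i$ be the Lagrange coefficients for extrapolating from these nodes to $\lambda$, and set

$$\mathsf D=\delta_\lambda-\sum_i\beta_i\delta_{y_i}.$$

The coefficients satisfy

$$\sum_i|\beta_i|\le\sum_i\frac{(2\ell)^{\ell-1}}{i!\,(\ell-1-i)!}\le(4e)^\ell\le11^\ell.$$

For every real polynomial $P$, the interpolation remainder gives

$$\Big|\int P\,d\mathsf D\Big|\le(2\lambda)^\ell\sup_{|y|\le\lambda}\frac{|P^{(\ell)}(y)|}{\ell!}. \tag{7}$$

Suppose $\deg P\le L$ and $|P(x)|\le1+x^2/\lambda^2$ on $[-1,1]$. The function

$$w\longmapsto\frac{P(\sin w)\,e^{iLw}}{(1-iw/\lambda)^2}$$

is bounded and analytic in the upper half-plane, and its modulus is at most one on the real line. By the Phragmén–Lindelöf principle, its modulus is at most one throughout. Together with conjugation, this gives

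$$|P(\sin w)|\le(1+|w|/\lambda)^2e^{L|\operatorname{Im}w|}\qquad(w\in\mathbb C).$$

We have $(A+1)\lambda\le1/2$, and $|\arcsin z|\le2|z|$ for $|z|\le1/2$. Hence $|P(z)|\le(2A+3)^2e^\ell$ for $|z|\le(A+1)\lambda$. Apply Cauchy's estimate on circles of radius $A\lambda$ in (7):

$$\Big|\int P\,d\mathsf D\Big|\le(2e/A)^\ell(2A+3)^2\le(2e/A)^3(2A+3)^2\le\eta,$$

once $A$ is large enough in terms of $\eta$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mathsf E$ on $[-1,1]$ that agrees with $\mathsf D$ on polynomials of degree at most $L$ and satisfies

$$\int(1+x^2/\lambda^2)\,d|\mathsf E|\le\eta.$$

The measure $\alpha(\mathsf D-\mathsf E)$ annihilates these polynomials. Its total variation norm is at most $\alpha(2+11^\ell)\le1$. Take its positive part as $\pi_1$ and its negative part as $\pi_0$, and add the same mass at zero to both so that they become probability measures. The atom at $\lambda$ has mass at least $\alpha(1-\eta)$. On $(0,1]$ the measure $\mathsf D$ is nonnegative, so $\pi_0\le\alpha|\mathsf E|$ there. $\square$

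**Step 1: Reductions.** If $R=\rho I_d$, then $\mathcal{SI}^*=J(\rho)$ by Lemma 1(1) and (1). The two values $\rho=1/4$ and $\rho=1/4+c/\sqrt{nd}$ have $n$-sample KL divergence at most $Cc^2$. Le Cam's inequality gives risk at least $c/\sqrt{nd}$. This proves the lower bound when $d$ is bounded in terms of $\gamma$, so assume that $d$ is large.

We may also assume $n\ge\sqrt d$. Indeed, the risk is nonincreasing in $n$, and $\varepsilon_*\asymp1$ at $n=\lceil\sqrt d\rceil$.

**Step 2: The priors.** Put

$$L=\lceil4\Lambda\rceil\le n,\qquad \alpha=12^{-3}k/d\le12^{-\ell},\qquad r=\lfloor(1-\gamma)d/2\rfloor,\qquad h=s/10.$$

Take $\pi_0,\pi_1$ from Lemma 3, with $\eta$ to be chosen. In the construction of Appendix A.1, identify $x\in[-1,1]$ with the standard Gaussian pair of correlation $1/4+hx$. Thus $R$ has singular values $1/4+hx_j$ for $j\le r$, and $1/4$ for $j>r$. All these laws lie in $\mathcal G_d$.

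**Step 3: Indistinguishability.** In one dimension, the likelihood ratios of $\mathcal N(0,1+a)$ and $\mathcal N(0,1+a')$ to $\mathcal N(0,1)$, evaluated at $t$-correlated standard Gaussians, have inner product $(1-aa't^2)^{-1/2}$ for $|a|,|a'|<1$. Apply this to the sum and the difference of the two coordinates. With $y=h^2xx't^2$,

$$\Gamma_{x,x'}(t)=\Big(1-\frac{16}{25}y\Big)^{-1/2}\Big(1-\frac{16}9y\Big)^{-1/2}.$$

The Taylor coefficients of $\Gamma^n$ in $y$ are nonnegative and at most those of $(1-2y)^{-n}$, namely $2^j(n)_j/j!$. Moment matching removes the terms $j\le L$. By (4), the bracket in Lemma 2 is at most

$$4\sum_{j>L}\ \prod_{i=0}^{j-1}\frac{2h^2(n+i)}{d'/2+i}.$$

Every factor is at most $2h^2\max\{1,4n/d\}\le0.08$. Because $L\le n$, each of the first $L$ factors is also at most

$$16h^2n/d=0.16/\max\{1,\tau\}^2\le1/(e+\tau).$$

The bracket is therefore at most $(e+\tau)^{-L}\le d^{-4}$, and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/d$.

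**Step 4: Separation.** Write $J_0=J(1/4)$ and $K=\lceil k\rceil\le2k$. For $0\le t\le1/4$, we have $t/4\le J(1/4+t)-J_0\le t$. At least $K$ directions have correlation exactly $1/4$, since $d-r\ge K$. Hence $\mathcal{SI}^*\in[J_0,J_0+h]$ under both priors.

Under $\pi_1$, let $B$ count the indices with $x_j=\lambda$. Use the uniform policy on $\min\{B,K\}$ of these directions, completed to $K$ directions with unperturbed ones. Since $\min\{1,B/K\}\ge1-(1-1/K)^B$,

$$\mathbb E_1\mathcal{SI}^*-J_0\ge\frac{h\lambda}4\,\mathbb E\min\{1,B/K\}\ge\frac{h\lambda}4\big(1-e^{-r\alpha/(2K)}\big)\ge c(1-\gamma)h\lambda.$$

Under $\pi_0$, inequality (1), Lemma 1(2) and Cauchy–Schwarz give

$$\mathbb E_0\mathcal{SI}^*-J_0\le h\sqrt{2/k}\ \mathbb E_0\Big(\sum_{j\le r}(x_j)_+^2\Big)^{1/2}\le h\lambda\sqrt{2r\eta\alpha/k}\le h\lambda\sqrt\eta.$$

Choose $\eta$ small in terms of $\gamma$. The two prior means then differ by at least $c_\gamma h\lambda$.

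Clipping an estimator to $[J_0,J_0+h]$ does not increase its error under either prior. After clipping, its expectations under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $h/d$. Therefore

$$\mathcal M_n(\mathcal G_d)\ge\tfrac12h\,(c_\gamma\lambda-1/d).$$

Finally, $\lambda\ge c_\gamma\min\{1,\ell/\Lambda\}\ge c_\gamma/\log(ed)$. For large $d$ the term $1/d$ is negligible, and the risk is at least $c_\gamma\varepsilon_*$. $\blacksquare$

### A.4 Proof of Theorem 2: upper bound

**Step 1: Continuity.** The function $J$ is $1$-Lipschitz on $[-1/2,1/2]$. So for matrices of norm at most $1/2$,

$$|\mathcal{SI}^*(R)-\mathcal{SI}^*(R')|\le\|R-R'\|.$$

Diversity gives a second bound. Admissibility is invariant under separate rotations of $\Theta$ and $\Phi$, so we may take $R,R'$ diagonal with ordered singular values. Let $\delta_j$ be their differences. For any admissible policy, Cauchy–Schwarz, Jensen and Lemma 1(2) give

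$$\mathbb E\Big|\sum_j\delta_j\Theta_j\Phi_j\Big|\le\Big(\sum_jw_j\delta_j^2\Big)^{1/2}\le\Big(\sum_jw_j|\delta_j|^\ell\Big)^{1/\ell}\le\Big(\frac2k\sum_j\delta_j^{2\ell}\Big)^{1/(2\ell)}.$$

The monotone coupling is optimal on the line, and $2d/k\le12^\ell$. Hence

$$|\mathcal{SI}^*(R)-\mathcal{SI}^*(R')|\le4W_{2\ell}(\nu_R,\nu_{R'}). \tag{8}$$

**Step 2: The pilot.** For $n>d$, the sample covariance of $\lfloor n/2\rfloor$ observations has operator-norm error at most $C(\sqrt{(d+u)/n}+(d+u)/n)$ with probability at least $1-2e^{-u}$ (Vershynin, 2018, Section 4.7). Clipping at most doubles the error. Thus, for an absolute $b\ge1$ and all $n$,

$$\mathbb P(\|R-R_0\|>bs)\le2e^{-d},\qquad \mathbb E\|R-R_0\|^2\le Cs^2.$$

Our estimator uses a matrix within $bs$ of $R_0$, so its risk is always at most $Cs$. This suffices when $L=0$. The event $\|R-R_0\|>bs$ contributes at most $Cse^{-d/2}\le C\varepsilon_*$ to the risk.

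From now on, condition on $R_0$ with $\|R-R_0\|\le bs$, and assume $L\ge1$. Then $L\asymp\Lambda$. Also $n\ge\sqrt d$, because otherwise $\Lambda\le5$. It follows that $L\le\log(ed)/10\le\min\{N,d\}$, so $\widehat F_\xi$ is well defined. It remains to prove the bound $Cs\ell/L$.

**Step 3: Estimating the characteristic function.** By Duhamel's formula, the $j$th derivative of the matrix exponential in $f_\xi$ is $(i\xi)^j$ times an average of products of the $j$ directions interlaced with unitary matrices. Bound one direction in trace norm and the others in operator norm. This gives, at every real $A$,

$$|D^jf_\xi(A)[H_1,\dots,H_j]|\le|\xi|^jd^{-1/2}\|H_1\|_F\prod_{i=2}^j\|H_i\|. \tag{9}$$

The statistic $\widehat F_\xi$ has mean $F_\xi(R)$. By Taylor's theorem, its bias for $f_\xi(R)$ is at most

$$\frac{(bs|\xi|)^{L+1}}{(L+1)!}\le bs|\xi|\,(ebc_0)^L\qquad(|\xi|\le\Xi). \tag{10}$$

For the variance, put $B_j=D^jF_\xi(R)$ and $E_i=X_iY_i^\top-R$. Expanding $\widetilde F_\xi$ at $R$ gives the Hoeffding decomposition

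$$\widehat F_\xi-F_\xi(R)=\sum_{j=1}^L\frac1{j!\binom Nj}\sum_{i_1<\dots<i_j}B_j[E_{i_1},\dots,E_{i_j}],$$

whose terms are orthogonal. By Isserlis' formula, $\operatorname{Var}(X^\top AY)\le2\|A\|_F^2$. The covariance operator of $E_i$ is thus at most twice the identity, and

$$\operatorname{Var}\widehat F_\xi\le\sum_{j=1}^L\frac{2^j\|B_j\|_{\rm HS}^2}{(j!)^2\binom Nj}. \tag{11}$$

Expanding $B_j$ around $R_0$ shows that it satisfies (9) with an additional factor $e^{bs|\xi|}$. Let $G$ be a $d\times d$ matrix of independent standard Gaussians. Projection onto the Hermite polynomials of degree $j-1$, followed by that bound, gives

$$(j-1)!\,\|B_j\|_{\rm HS}^2\le\mathbb E\|B_j[\,\cdot\,,G,\dots,G]\|_F^2\le e^{2bs|\xi|}\xi^{2j}d^{-1}(Cd)^{j-1}.$$

Here we used $\mathbb E\|G\|^{2j-2}\le(Cd)^{j-1}$ for $j\le d$. Substitute into (11), using $\binom Nj\ge(N/e)^j/j!$ and $j\le2^j$. For an absolute $C_1$,

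$$(\operatorname{Var}\widehat F_\xi)^{1/2}\le\frac{e^{bs|\xi|}}d\sum_{j=1}^L\frac{(C_1\tau|\xi|)^j}{j!}\le\frac{C_1s|\xi|}d\,\max\{1,\tau\}^L\,e^{(b+C_1)c_0L}. \tag{12}$$

Fix $c_0$ so that $ebc_0\le e^{-20}$ and $(b+C_1)c_0\le1$. Both $\max\{1,\tau\}^L$ and $e^L$ are at most $(ed)^{1/10}$. Thus (12) is at most $Cs|\xi|d^{-4/5}$.

Put $M=1$ if $n\le d$, and $M=d$ otherwise. In both cases $\sqrt M\le e^{7(L+1)}$ and $\sqrt M\,d^{-4/5}\le Ce^{-3L}$. Combining (10) and (12),

$$\mathbb E|\widehat F_\xi-f_\xi(R)|^2\le Cs^2\xi^2e^{-6L}/M\qquad(|\xi|\le\Xi).$$

The true matrix $R$ is feasible in (3). By the triangle inequality,

$$\mathcal E:=\int_{-\Xi}^\Xi|f_\xi(\widehat R)-f_\xi(R)|^2\frac{d\xi}{\xi^2}\quad\text{satisfies}\quad\mathbb E\,\mathcal E\le CsLe^{-6L}/M. \tag{13}$$

**Step 4: Passing to $W_{2\ell}$.** Let $\zeta$ have density

$$\kappa(u)\propto(\sin y/y)^{2\ell+2},\qquad y=\Xi u/(2\ell+2).$$

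Its characteristic function is supported in $[-\Xi,\Xi]$. We have $\int y^{2\ell}(\sin y/y)^{2\ell+2}dy\le\pi$ and $\int(\sin y/y)^{2\ell+2}dy\ge2(\sin1)^{2\ell+2}$. Therefore

$$(\mathbb E\zeta^{2\ell})^{1/(2\ell)}\le Cs\ell/L,\qquad \mathbb P(|\zeta|>s)\le(C\ell/L)^{2\ell}. \tag{14}$$

Let $\Psi$ be the difference of the distribution functions of $\nu_R$ and $\nu_{\widehat R}$. By Weyl's inequality, corresponding atoms of these laws are at most $2bs$ apart. Hence $\|\Psi\|_1\le2bs$. Moreover, $\Psi$ is supported on $2d$ intervals of length at most $2bs$, all inside $[-1/2,1/2]$. The $s$-neighborhood of these intervals has measure at most $CMs$.

Put $\mu=\kappa*\nu_R$ and $\mu'=\kappa*\nu_{\widehat R}$. Plancherel's theorem gives $\|\kappa*\Psi\|_2^2\le\mathcal E$. Use Cauchy–Schwarz on the neighborhood and (14) outside it:

$$W_1(\mu,\mu')=\|\kappa*\Psi\|_1\le C\sqrt{Ms\,\mathcal E}+2bs\,(C\ell/L)^{2\ell}.$$

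Convolution does not increase $W_\infty$, so $W_\infty(\mu,\mu')\le2bs$. The monotone coupling is optimal for every order, which gives

$$W_{2\ell}(\mu,\mu')^{2\ell}\le(2bs)^{2\ell-1}W_1(\mu,\mu').$$

By (13), $\mathbb E\sqrt{M\mathcal E/s}\le Ce^{-2L}$. Jensen's inequality now yields

$$\mathbb EW_{2\ell}(\mu,\mu')\le Cs\,(e^{-L/\ell}+\ell/L)\le Cs\ell/L.$$

By (14), removing the two convolutions costs at most another $Cs\ell/L$. Inequality (8) then bounds the conditional risk by $Cs\ell/L$. Together with Step 2, this gives $\mathcal M_n(\mathcal G_d)\le C\varepsilon_*$. $\blacksquare$
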